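\documentclass[a4paper,conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Esc}{E_{J,\mathrm{ex}}^{\mathrm{sc}}}
\newcommand{\Rmax}{R_{\max}}

\begin{document}
\title{Joint Source-Channel Coding Beats Separation:\\ Class-Based Codes from Arbitrary Channel Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the true error exponents of joint and separate source-channel coding, neither of which is known at low rates. Exponents are defined as upper limits over the blocklength. We prove that joint coding has a strictly larger exponent for every non-uniform discrete memoryless source and every discrete memoryless channel whose zero-error capacity is below its capacity, whenever the exponent of separate coding is positive and finite. The main step turns a channel code of unknown structure into a code with two or three levels of protection. We also characterize when the single-class expurgated exponent is optimal, provided that its optimal codeword distribution has full support. It is optimal if and only if the channel-coding expurgated bound for that distribution is tight at one explicit rate. Otherwise, a two-class code strictly improves on it.
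\end{abstract}

\section{Introduction}
We consider almost-lossless transmission of a discrete memoryless source (DMS) over a discrete memoryless channel (DMC). Separate source and channel coding achieves every rate that joint coding does, and the classical case for joint design rests on the error exponent. Gallager \cite[Prob.~5.16]{gallager} and Csisz\'ar \cite{csiszar1980} derived random-coding lower bounds on the joint exponent $E_J$, and Csisz\'ar showed that $E_J$ can exceed the exponent $E_T$ of separate (tandem) coding. Zhong et al.~\cite{zhong} studied the inequality $E_J>E_T$ systematically. They proved that $E_J\le 2E_T$, and gave computable sufficient conditions for $E_J>E_T$.

To our knowledge, it has remained open whether the inequality holds in general, even for a binary source and the binary symmetric channel (BSC). The obstacle is that $E_T$ depends on the reliability function of the channel, which is not known at low rates. On the BSC, with $t$ source symbols per channel use and $t\to0$, the difference $E_J-E_T$ is at most of order $t$. The expurgated and linear-programming \cite{mcelieceomura} bounds on $E_T$ differ by order $\sqrt t$, so comparing such bounds cannot decide the question.

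A related question concerns codes that partition the source messages into classes. Two classes attain Csisz\'ar's random-coding exponent \cite{tauste}; see also \cite{bocharova}. Expurgated exponents with and without partitioning were derived in \cite{csiszar1982,scarlett2017,moeini2025}. Recently, Moeini and Guill\'en i F\`abregas \cite{moeini2026} showed that optimal two-class i.i.d.\ coding is never worse than optimal single-class coding. They found no instance of a strict gain, and noted that for their exponent a gain needs at least three channel inputs. The codes in these works are drawn from random ensembles, so their exponents are tied to the known lower bounds on the reliability function.

In this work, we build class-based codes from an \emph{arbitrary} channel code, using only its size and its error probability. Our main result, Theorem~\ref{thm-main}, is that $E_J>E_T$ for every non-uniform DMS and every DMC whose zero-error capacity is below its capacity, provided that $0<E_T<\infty$. None of these hypotheses can be dropped. Exponents are upper limits over the blocklength, as in \cite[Sec.~5.8]{gallager}. For channels with no zero transition probability we give an explicit gain, valid for lower limits as well, and show that $E_J-E_T$ has order exactly $t$ as $t\to0$. Theorem~\ref{thm-iff} gives a necessary and sufficient condition for the single-class expurgated exponent to equal $E_J$, when its optimal distribution has full support. It yields strict two-class gains on ternary channels of the form studied in \cite{moeini2026}, and on certain $q$-ary symmetric channels, where the gain is over all the expurgated exponents cited above.

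The closest earlier use of an optimal code of unknown structure that we know of is due to Borade et al.~\cite{borade}. They protect a set of special messages at the true reliability function, while the other messages operate at capacity with no guaranteed exponent. Here both classes need prescribed positive exponents. Our codes are obtained by splitting each codeword in two and conditioning on the output of the first part, a device that Shannon, Gallager and Berlekamp \cite{sgb} used to prove a converse. All proofs are given in Section~\ref{sec-proofs}.

\section{Preliminaries}
The source emits $\bs v\in\mcl V^k$ with probability $P^k(\bs v)=\prod_{l}P_V(v_l)$. Throughout, $P_V$ has full support and is \emph{not uniform}. The channel is $W^n(\bs y|\bs x)=\prod_l W(y_l|x_l)$, with input alphabet $\mcl X$ and output alphabet $\mcl Y$. All alphabets are finite, logarithms are natural, and $k=\lfloor tn\rfloor$ for a fixed $t>0$. The joint exponent $E_J$ is the upper limit of $-\frac1n\log p_e$, where $p_e$ is the smallest value of $\mathbb P[\hat{\bs V}\ne\bs V]$ over all codes of length $n$.

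We write $C$ for the capacity, $C_0$ for the zero-error capacity, and $w$ for the smallest positive entry of $W$. An output $\bs y$ is \emph{reachable} from $\bs x$ if $W^n(\bs y|\bs x)>0$. Thus $C_0=0$ exactly when every two inputs have a common reachable output. We write $|a|^+\triangleq\max\{a,0\}$, and $f_n\,\dot\le\,g_n$ if $f_n\le e^{o(n)}g_n$. The type class of $P_i$ is $\mcl T^k(P_i)$, and $N_k$ is the number of source types.

Let $\Rmax\triangleq t\log|\mcl V|$. The source reliability function per channel use is
\begin{align}
F(R)\triangleq\min_{P:\,tH(P)\ge R}tD(P\|P_V).
\end{align}
It is convex, vanishes for $R\le tH(P_V)$, is continuous and strictly increasing on $[tH(P_V),\Rmax]$, and is infinite for $R>\Rmax$. The sequences outside the $e^{nR-o(n)}$ most probable ones have total probability $\dot\le\,e^{-nF(R)}$. With $E_s(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^{1/(1+\rho)}$, we have
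\begin{align}\label{eq-dual}
tE_s(\rho)=\max_{0\le R\le\Rmax}\{\rho R-F(R)\},\qquad\rho\ge0.
\end{align}
For $\rho>0$ the unique maximizer is $R_\rho\triangleq tE_s'(\rho)\in(tH(P_V),\Rmax)$, which increases strictly with $\rho$ \cite{csiszarkorner,zhong}.

A pair $(R,E)$ is \emph{attainable} if, for infinitely many $N$, there is a channel code of length $N$ with at least $e^{NR-o(N)}$ messages and maximal error probability at most $e^{-NE+o(N)}$. A diagonal argument shows that the attainable pairs form a closed set. We use the right-continuous version of the channel reliability function,
\begin{align}
E_W(R)\triangleq\sup\{E:(R',E)\text{ is attainable for some }R'>R\}.
\end{align}
The exponent of separate coding and Csisz\'ar's converse are \cite{csiszar1980,zhong}
\begin{align}
E_T&=\sup_R\,\min\{F(R),E_W(R)\},\label{eq-tandem}\\
E_J&\le F(R)+E_W(R),\qquad R<\Rmax.\label{eq-converse}
\end{align}
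We have $E_T>0$ exactly when $tH(P_V)<C$. Since a nonzero maximal error probability is at least $w^N$, we have $E_T<\infty$ exactly when $\Rmax\ge C_0$. When both hold, we set $R_T\triangleq\inf\{R:F(R)\ge E_T\}\in(tH(P_V),\Rmax]$. The properties of $F$, together with \eqref{eq-tandem} and closedness, give
\begin{align}\label{eq-RT}
(R_T,E_T)\text{ is attainable},\qquad F(R_T)>0,\qquad F(R)>E_T\ \text{ for all }R>R_T.
\end{align}

Finally, let $d_B(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$, extended additively to sequences, and
\begin{align}
E_0(Q,\rho)&\triangleq-\log\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\\
\Ex(Q,\rho)&\triangleq-\rho\log\sum_{x,\bar x}Q(x)Q(\bar x)e^{-d_B(x,\bar x)/\rho}.
\end{align}
These agree at $\rho=1$. Let $E_G(Q,\rho)$ equal $E_0(Q,\rho)$ for $0\le\rho\le1$ and $\Ex(Q,\rho)$ for $\rho\ge1$. The ratio $E_G(Q,\rho)/\rho$ is non-increasing in $\rho$. The larger of the random-coding and expurgated bounds is
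\begin{align}
E_L(R)\triangleq\sup_{Q,\,\rho\ge0}\{E_G(Q,\rho)-\rho R\}\le E_W(R).
\end{align}
By \cite[Prob.~5.16]{gallager} for $\rho\le1$ and \cite[Theorem~2]{moeini2026} for $\rho\ge1$, single-class coding gives
\begin{align}\label{eq-single}
E_J\ge E_G(Q,\rho)-tE_s(\rho).
\end{align}

\section{Achievable Error Exponents}
We begin with a bound for codes with several levels of protection. We then give two ways of obtaining a two-class code from an arbitrary channel code.

\begin{lemma}\label{lem-classes}
Suppose that for infinitely many $n$ there is a channel code of length $n$, with a possibly randomized decoder, such that for each $c=1,\dots,\ell$ at least $e^{nr_c-o(n)}$ messages have error probability at most $e^{-ne_c+o(n)}$. Then
\begin{align}
E_J\ge\min\big\{e_1,\ F(r_1)+e_2,\ \dots,\ F(r_{\ell-1})+e_\ell,\ F(r_\ell)\big\}.
\end{align}
\end{lemma}

The first construction starts from a code that is longer than needed. One class is a shortened version of this code, and the other is a punctured version.

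\begin{theorem}\label{thm-short}
Suppose that $W$ has no zero entry, and let $K\triangleq\max_{x,\bar x,y}\log\frac{W(y|x)}{W(y|\bar x)}$. For every attainable pair $(R,E)$ and every $\alpha>0$,
\begin{align}
E_J\ge\min\Big\{(1+\alpha)E-\big|\alpha K-F\big((1+\alpha)R-\alpha\log|\mcl X|\big)\big|^+,\ F\big((1+\alpha)R\big)\Big\}.
\end{align}
\end{theorem}

The second construction uses an arbitrary code for the source types in a band of entropies, and i.i.d.\ codewords for the other types. We say that $Q$ is \emph{balanced} at $\rho\ge1$ if $\sum_xQ(x)e^{-d_B(x,\bar x)/\rho}$ has the same value for all $\bar x\in\mcl X$. By the Lagrange conditions, every maximizer of $\Ex(\cdot,\rho)$ with full support is balanced. For a balanced $Q$, the cross term between the two classes in \cite[Lemma~1]{moeini2026} does not depend on the second distribution. This leaves the second class free to be any code.

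\begin{theorem}\label{thm-band}
Let $Q$ be balanced at $\rho\ge1$, and let $G(R)\triangleq F(R)+\Ex(Q,\rho)-\rho R$. For all $0\le R_-<R_\rho<R_+\le\Rmax$, a two-class code gives
\begin{align}\label{eq-band}
E_J\ge\min\bigg\{F(R_-)+E_W(R_+),\ \frac{G(R_\rho)+G(R_-)}2,\ \frac{G(R_\rho)+G(R_+)}2\bigg\}.
\end{align}
\end{theorem}
By \eqref{eq-dual}, the convex function $G$ has its unique minimum at $R_\rho$, where it equals the single-class exponent $\Ex(Q,\rho)-tE_s(\rho)$.

\section{Comparison with Separate and Single-Class Coding}
We first compare with separate coding. The following is our main result.

\begin{theorem}\label{thm-main}
Let $P_V$ be non-uniform, and let $W$ be any DMC with $C_0<C$. If $0<E_T<\infty$, that is, if $tH(P_V)<C$ and $t\log|\mcl V|\ge C_0$, then
\begin{align}
E_J>E_T.
\end{align}
\end{theorem}

Each hypothesis is needed. For a uniform source, joint coding is channel coding. If $C_0=C<\Rmax$, then \eqref{eq-tandem} and \eqref{eq-converse} give $E_J=E_T=F(C)$. If $E_T$ is zero or infinite, so is $E_J$.

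For channels with no zero entry, Theorem~\ref{thm-short} makes the gain explicit.

\begin{corollary}\label{cor-gain}
Suppose that $W$ has no zero entry and $tH(P_V)<C$. Then
\begin{align}\label{eq-gain}
E_J\ge(1+\alpha)E_T\qquad\text{whenever}\qquad F\big(R_T-\alpha\log|\mcl X|\big)\ge\alpha K,
\end{align}
and this condition holds for all small $\alpha>0$. Moreover, there is $\gamma=\gamma(P_V,W)>0$ such that, for all small $t$,
\begin{align}\label{eq-order}
\gamma t\le E_J-E_T\le tD(P_{\mathrm u}\|P_V),
\end{align}
where $P_{\mathrm u}$ is the uniform distribution on $\mcl V$.
\end{corollary}

Most of the work in Theorem~\ref{thm-main} concerns channels with zeros. The decoder behind Theorem~\ref{thm-short} simulates the output of the deleted coordinates. When $W$ has zeros, a simulated output may rule out almost every codeword, so we use exponentially many simulated outputs. We show that few enough suffice whenever the code beats $E_L$. When it does not, \eqref{eq-single} already exceeds $E_T$.

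We next compare with the single-class expurgated exponent
\begin{align}\label{eq-sc}
\Esc\triangleq\sup_{Q,\,\rho\ge1}\{\Ex(Q,\rho)-tE_s(\rho)\}.
\end{align}

\begin{theorem}\label{thm-iff}
Suppose that \eqref{eq-sc} is attained by a pair $(Q,\rho)$ in which $Q$ has full support. Then
\begin{align}\label{eq-iff}
E_J=\Esc\quad\Longleftrightarrow\quad E_W(R_\rho)=\Ex(Q,\rho)-\rho R_\rho.
\end{align}
If the equality on the right fails, the two-class code of Theorem~\ref{thm-band} has an exponent strictly larger than $\Esc$ for a suitable band.
\end{theorem}

For binary-input channels the uniform distribution is always optimal \cite{jelinek}, so Theorem~\ref{thm-iff} applies whenever \eqref{eq-sc} is attained. For such channels, the optimality of single-class coding for even one non-uniform source is thus equivalent to the tightness of the expurgated bound at $R_\rho$.

The exponents in \cite{zhong,moeini2026} are lower limits, which require good codes at all large blocklengths. Under that convention, Theorems~\ref{thm-short}, \ref{thm-band} and~\ref{thm-iff} and Corollary~\ref{cor-gain} hold with the same proofs. So does Theorem~\ref{thm-main} if $C_0>0$ or if $W$ has no zero entry. For the remaining channels, our proof guarantees the improved codes only at infinitely many blocklengths.

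\subsection{Examples}
Our first example is the $q$-ary symmetric channel, where $q\ge49$ is an even power of a prime. The uniform distribution maximizes $\Ex(\cdot,\rho)$ for every $\rho$ \cite{jelinek}. Let $d$ be the Bhattacharyya distance between distinct inputs. There is an open interval of rates $R$ on which algebraic-geometry codes have relative distance $\delta_{\mathrm A}=1-R/\log q-1/(\sqrt q-1)$ larger than the Gilbert--Varshamov distance $\delta_{\mathrm{GV}}$ \cite{tvz}. Fix such a rate. The union bound gives $E_W(R)\ge\delta_{\mathrm A}d-R$. For large $d$, the expurgated bound is $E_{\mathrm{ex}}(R)=\delta_{\mathrm{GV}}d$, attained at some $\rho>1$. Hence $E_W(R)>E_{\mathrm{ex}}(R)$ when the noise is small, an observation that goes back to \cite{ktv}.

Given any non-uniform source, choose $t$ so that $R_\rho=R$. By \eqref{eq-dual}, $\Esc\le F(r)+E_{\mathrm{ex}}(r)$ for every $r$. For $r=R$ the right side is $G(R_\rho)$, so this $\rho$ attains \eqref{eq-sc}. Theorem~\ref{thm-iff} then gives
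\begin{align}
E_J>\Esc=\min_r\{F(r)+E_{\mathrm{ex}}(r)\}.
\end{align}
The expurgated exponents of \cite{csiszar1982,scarlett2017,moeini2025,moeini2026} are all at most the right side.

Our second example is the ternary family of \cite{moeini2026},
\begin{align}
W=\begin{pmatrix}1-2\varepsilon&\varepsilon&\varepsilon\\ \varepsilon&1-2\varepsilon&\varepsilon\\ \delta&\delta&1-2\delta\end{pmatrix}.
\end{align}
Let $\Ex(\rho)\triangleq\max_Q\Ex(Q,\rho)$, $z\triangleq e^{-d_B(1,3)/\rho}$ and $z'\triangleq e^{-d_B(1,2)/\rho}$. An optimal $Q$ has $Q(1)=Q(2)$, and $s=Q(3)$ minimizes $\frac{1+z'}2(1-s)^2+2zs(1-s)+s^2$. It follows that $Q$ has full support if $z<\frac12$, and that $\Ex(\rho)\le\rho\log2$ if $z\ge\frac12$.

First let $\varepsilon=0$. Then $f(\rho)\triangleq\Ex(\rho)-\rho\log2$ is positive for $\rho<\rho_c\triangleq\log(1/\delta)/\log4$, where $z<\frac12$, and is zero afterwards. Since $f(\rho)\to\rho\log\frac32$ as $\delta\to0$, we can fix $\delta$ with $f(2)>f(1)$. Take a binary source, and choose $t$ so that $R_{\rho_c}=\log2$. The function $\rho\log2-tE_s(\rho)$ increases up to its maximum at $\rho_c$, and tends to zero uniformly on $[1,\rho_c]$ as the source becomes uniform. Hence, for a nearly uniform source, all maximizers $\rho$ of \eqref{eq-sc} lie in the interior of a closed interval $[\rho_1,\rho_2]\subset(1,\rho_c)$.

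This remains true for small $\varepsilon>0$, because $\Ex$ converges uniformly on $[1,2\rho_c]$ as $\varepsilon\to0$ and is at most $\rho\log2$ beyond that interval. The optimal $Q$ then has full support, and $R_\rho\le R_{\rho_2}<\log2$. Binary Gilbert--Varshamov codes on the inputs $\{1,2\}$ show that $E_W(R_{\rho_2})\to\infty$ as $\varepsilon\to0$, whereas $\Ex(\rho)\le\rho_c\log3$. By Theorem~\ref{thm-iff}, a two-class code strictly improves on $\Esc$ for small $\varepsilon>0$. Three inputs therefore suffice for a gain. Our partition is a band of types, unlike the threshold partition of \cite{moeini2026}, and we make no claim about the exponent derived there for the latter.

\section{Proofs}\label{sec-proofs}
We often split a code of length $N=m+n$ into a \emph{prefix} of length $m$ and a \emph{suffix} of length $n$. We then write its decoder as $\phi(\bs y,\bs y')$, with $\bs y\in\mcl Y^m$ and $\bs y'\in\mcl Y^n$. For a message $v$ and any $\bs y\in\mcl Y^m$, let
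\begin{align}
\epsilon(v,\bs y)\triangleq\mathbb P\big[\phi(\bs y,\bs Y')\ne v\big],
\end{align}
where $\bs Y'$ is the output produced by the suffix of $v$. If $v$ has prefix $\bs u$ and the maximal error probability is $\epsilon$, then
\begin{align}\label{eq-split}
\sum_{\bs y}W^m(\bs y|\bs u)\,\epsilon(v,\bs y)\le\epsilon.
\end{align}

\subsection{Proof of Lemma \ref{lem-classes}}
Assign the $j$-th most probable source sequence to the message with the $j$-th smallest error probability, and count unassigned sequences as errors. Let $M_c\ge e^{nr_c-o(n)}$ be the number of messages in the hypothesis, and let $M_0=0$. If $c$ is the first index with $j\le M_c$, then $j>M_{c-1}$, and the $j$-th sequence has error probability $\dot\le\,e^{-ne_c}$. The sequences with $j>M_c$ have total probability $\dot\le\,e^{-nF(r_c)}$. Summing over $c$, and adding the probability that $j>M_\ell$, gives the bound. The randomness of the decoder can be fixed without increasing $p_e$.

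\subsection{Proof of Theorem \ref{thm-short}}
Take a code of length $N$ attaining $(R,E)$, with $M$ messages and maximal error probability $\epsilon$. Let $n=\lceil N/(1+\alpha)\rceil$ and $m=N-n$. Some prefix $\bs u$ is shared by at least $M|\mcl X|^{-m}$ messages. We transmit only the suffixes. The decoder draws $\bs y$ from $W^m(\cdot|\bs u)$ and outputs $\phi(\bs y,\bs y')$. By \eqref{eq-split}, the messages with prefix $\bs u$ have error probability at most $\epsilon$, and all messages have error probability at most $e^{mK}\epsilon$. The result follows from Lemma~\ref{lem-classes} with $r_1=(1+\alpha)R-\alpha\log|\mcl X|$, $e_1=(1+\alpha)E$, $r_2=(1+\alpha)R$ and $e_2=(1+\alpha)E-\alpha K$.

\subsection{Proof of Theorem \ref{thm-band}}
We use the source-type duplication of \cite{scarlett2017}. Let $T_i\triangleq|\mcl T^k(P_i)|$ and $R^{(i)}\triangleq tH(P_i)$. Then $T_i\le e^{nR^{(i)}}$, and the probability $p_i$ of the type class satisfies $p_i\,\dot\le\,e^{-nF(R^{(i)})}$ uniformly in $i$. Let $\mcl A_1$ be the union of the type classes with $R_-\le R^{(i)}\le R_+$, and let $\mcl A_2$ be its complement. We call a pair of types $(i,j)$ \emph{relevant} unless both lie in $\mcl A_1$.

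Fix $E<E_W(R_+)$. For infinitely many $n$, there is a channel code with at least $2|\mcl A_1|$ messages and maximal error probability $\dot\le\,e^{-nE}$. We give each type $i$ a list of $2T_i$ candidate codewords. The types in $\mcl A_1$ receive disjoint parts of this code. All other candidates are drawn independently from $Q^n$.

For a candidate $\bs x$ of type $i$ and a relevant pair $(i,j)$, let $\Sigma_j(\bs x)$ be the sum of $e^{-d_B(\bs x,\bar{\bs x})}$ over the other candidates $\bar{\bs x}$ of type $j$. In each term, one of the two words has distribution $Q^n$ and is independent of the other. Since $Q$ is balanced and $\rho\ge1$,
\begin{align}
\mathbb E\big[\Sigma_j(\bs x)^{1/\rho}\big]\le2T_j\,e^{-n\Ex(Q,\rho)/\rho}.
\end{align}
Call a candidate bad if $\Sigma_j(\bs x)^{1/\rho}$ exceeds $4N_k^2$ times the right side for some such $j$. By Markov's inequality, this has probability at most $1/(4N_k)$. Hence more than half of a given list is bad with probability at most $1/(2N_k)$. There is therefore a realization in which each list has $T_i$ candidates that are not bad, and we use these as the codewords $\bs x_{\bs v}$.

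For a relevant pair, let $S_{ij}$ be the sum of $e^{-d_B(\bs x_{\bs v},\bs x_{\bar{\bs v}})}$ over distinct $\bs v\in\mcl T^k(P_i)$ and $\bar{\bs v}\in\mcl T^k(P_j)$. Then $S_{ij}\,\dot\le\,T_iT_j^\rho e^{-n\Ex(Q,\rho)}$. Since $S_{ij}=S_{ji}$, the geometric mean of the two bounds gives
\begin{align}\label{eq-Sij}
S_{ij}\ \dot\le\ (T_iT_j)^{\frac{1+\rho}2}e^{-n\Ex(Q,\rho)}.
\end{align}

The receiver first runs the decoder of the channel code, which names at most one sequence of $\mcl A_1$. It then applies maximum a posteriori decoding to that sequence together with all of $\mcl A_2$. The Bhattacharyya bound and \eqref{eq-Sij} yield
\begin{align}
p_e&\ \dot\le\ P^k(\mcl A_1)\,e^{-nE}+\sum_{(i,j)\text{ relevant}}\sqrt{\frac{p_ip_j}{T_iT_j}}\,S_{ij}\\
&\ \dot\le\ e^{-n[F(R_-)+E]}+\sum_{(i,j)\text{ relevant}}e^{-\frac n2[G(R^{(i)})+G(R^{(j)})]}.
\end{align}
In a relevant pair, one of the two rates lies outside $[R_-,R_+]$, where $G\ge\min\{G(R_-),G(R_+)\}$ by convexity. At the other rate, $G\ge G(R_\rho)$. Letting $E\uparrow E_W(R_+)$ proves \eqref{eq-band}.

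\subsection{Proof of Theorem \ref{thm-main} for $C_0=0$}
Throughout this subsection, $C_0=0$. We first state and prove four auxiliary lemmas. The first bounds the cost of puncturing.

\begin{lemma}\label{lem-punct}
If a code has average error probability $\epsilon$ and $m$ of its coordinates are deleted, then maximum-likelihood (ML) decoding of the resulting code has average error probability at most $2w^{-m}\epsilon$.
\end{lemma}
\begin{proof}
Fix the output $\bs y'$ of the remaining coordinates, and order the messages by their likelihoods $\lambda_1\ge\lambda_2\ge\cdots$. In the sum of the error probabilities of all messages of the punctured code, $\bs y'$ contributes $\sum_{i\ge2}\lambda_i\le2\sum_j\lambda_{2j}$. The deleted parts of the messages $2j-1$ and $2j$ have a common reachable output $\bs y$, and $\phi(\bs y,\bs y')$ differs from at least one of the two. These pairs are disjoint. Hence $\bs y'$ contributes at least $w^m\sum_j\lambda_{2j}$ to the corresponding sum for the original code.
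\end{proof}

The second lemma finds, in any code, a set of coordinates that are nearly independent after a small amount of conditioning. It is a version of the wringing and pinning arguments of \cite{ahlswede,montanari}. For a distribution $\mu$ on $\mcl X^m$ with marginals $\mu_j$, let $\Gamma(\mu)\triangleq D(\mu\|\mu_1\times\dots\times\mu_m)$.

\begin{lemma}\label{lem-pin}
For every $\theta\in(0,\frac12)$ there is $\theta'>0$ such that the following holds for every code of large length $N$. There are a set of $m\in[\theta'N,\theta N]$ coordinates and a subcode with at least a fraction $\frac14|\mcl X|^{-\theta m}$ of the messages, such that the distribution $\mu$ of these coordinates under a uniform message of the subcode satisfies $\Gamma(\mu)\le2\theta m$.
\end{lemma}
\begin{proof}
Let $\bs X$ be the codeword of a uniform message. Let $h_j$ be the average of $H(X_i|\bs X_S)$ over all sets $S$ of size $j$ and all $i\notin S$. The sequence $h_j$ is non-increasing and lies in $[0,\log|\mcl X|]$. Put $m_1=\lfloor\theta N\rfloor$ and $m_{i+1}=\lfloor\theta m_i\rfloor$. For some $i\le\lceil\theta^{-1}\log|\mcl X|\rceil$, the numbers $m=m_i$ and $l=m_{i+1}$ satisfy $h_l-h_m\le\theta$. The bound on $i$ provides $\theta'$. For uniformly random sets $S\subset T$ of sizes $l$ and $m$, the quantity
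\begin{align}\label{eq-tc}
\sum_{j\in T}H(X_j|\bs X_S)-H(\bs X_T|\bs X_S)
\end{align}
has mean $\sum_{j=l}^{m-1}(h_l-h_j)\le\theta m$. Fix $S$ and $T$ for which it is at most $\theta m$.

Now \eqref{eq-tc} is the average of $\Gamma(P_{\bs X_T|\bs X_S=\bs s})$ over $\bs s$. The values $\bs s$ with $\Gamma>2\theta m$ have total probability at most $\frac12$. Those with probability below $\frac14|\mcl X|^{-l}$ have total probability at most $\frac14$. Any other value $\bs s$ defines the required subcode.
\end{proof}

The third lemma converts the inequality $E'>E_L(R')$ into a joint distribution of two inputs and an output, of the kind that appears in \cite{ck1981}. Let $Q_1,\dots,Q_m$ be input distributions. A family $P_1,\dots,P_m$ of distributions of $(X,\bar X,Y)$ is \emph{admissible} if, under $P_j$, both $X$ and $\bar X$ have distribution $Q_j$, and $Y$ is reachable from both. For such a family, let
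\begin{align}
\msf D&\triangleq\frac1m\sum_j\mathbb E_{P_j}\bigg[\log\frac{P_j(X,Y)}{Q_j(X)W(Y|X)}\bigg],\label{eq-D}\\
\msf I&\triangleq\frac1m\sum_j\mathbb E_{P_j}\bigg[\log\frac{P_j(X,\bar X)}{Q_j(X)Q_j(\bar X)}\bigg],\\
\msf J&\triangleq\frac1m\sum_j\mathbb E_{P_j}\bigg[\log\frac{P_j(X,\bar X,Y)}{Q_j(X)Q_j(\bar X)W(Y|X)}\bigg].\label{eq-J}
\end{align}
By the chain rule, $\msf J=\msf D+\frac1m\sum_jI_{P_j}(\bar X;X,Y)\ge\msf D+\msf I$.

\begin{lemma}\label{lem-triple}
If $R'>0$ and $E'>E_L(R')$, then for any $Q_1,\dots,Q_m$ there is an admissible family with $\msf D\le E'$, $\msf I\le R'$ and $\msf J\le E'+R'$.
\end{lemma}
\begin{proof}
We use the following standard relations between the constant-composition and i.i.d.\ exponents \cite[Prob.~10.24]{csiszarkorner}, \cite{scarlett2014}. For every $Q$,
\begin{align}
\min_V\big\{D(V\|W|Q)+\rho I(Q,V)\big\}&\le\max_{Q'}E_0(Q',\rho),&&0\le\rho\le1,\label{eq-cc0}\\
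\min_{P:\,P_X=P_{\bar X}=Q}\big\{\mathbb E_P[d_B(X,\bar X)]+\rho I_P(X;\bar X)\big\}&\le\max_{Q'}\Ex(Q',\rho),&&\rho\ge1.\label{eq-ccx}
\end{align}
Both right sides are at most $E'+\rho R'$. Below, $\langle\cdot\rangle$ denotes the average over $j$.

Write $|a|^+=\max_{0\le\rho\le1}\rho a$. By \eqref{eq-cc0} and the minimax theorem, there are channels $V_j$ with
\begin{align}
\langle D(V_j\|W|Q_j)\rangle+\big|\langle I(Q_j,V_j)\rangle-R'\big|^+\le E'.
\end{align}
Let $(X,Y)\sim Q_j\times V_j$, and let $\bar X$ be a conditionally independent copy of $X$ given $Y$. This family is admissible, and $I(\bar X;X,Y)=I(Q_j,V_j)$. It therefore has $\msf D\le E'$ and $\msf J\le E'+R'$. If it has $\msf I\le R'$ we are done, so suppose that $\msf I>R'$.

Similarly, write $|a|^+=\max_{0\le\lambda\le1}\lambda a$. Apply \eqref{eq-ccx} with $\rho=1/\lambda$, and use independent pairs for $\lambda=0$. The minimax theorem gives distributions of $(X,\bar X)$ with both marginals $Q_j$ and
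\begin{align}
\langle I(X;\bar X)\rangle+\big|\langle\mathbb E[d_B(X,\bar X)]\rangle-E'\big|^+\le R'.
\end{align}
By convexity, we may take them symmetric. Given $(x,\bar x)$, let $Y$ have distribution $e^{d_B(x,\bar x)}\sqrt{W(y|x)W(y|\bar x)}$. By symmetry, $\log\frac{W(Y|\bar X)}{W(Y|X)}$ has mean zero, so $\msf J=\msf I+\langle\mathbb E[d_B(X,\bar X)]\rangle$. This second admissible family thus has $\msf I\le R'$ and $\msf J\le E'+R'$.

By continuity, some mixture of the two families has $\msf I=R'$. It is admissible, and it has $\msf J\le E'+R'$ by the convexity of divergence. Hence it also has $\msf D\le\msf J-\msf I\le E'$.
\end{proof}

The fourth lemma selects the outputs that the decoder will simulate. For $\mcl Z\subseteq\mcl Y^m$, let $\mcl S(\mcl Z)$ be the set of words in $\mcl X^m$ from which some element of $\mcl Z$ is reachable.

\begin{lemma}\label{lem-cover}
Let $R'>0$, $E'>E_L(R')$ and $\eta>0$, and put $A\triangleq e^{m(E'+\eta)}$ and $B\triangleq e^{m(R'+\eta)}$. For all small $\theta>0$ and all large $m$, the following holds for every $\mu$ on $\mcl X^m$ with $\Gamma(\mu)\le2\theta m$. There is a word $\bs u$ with $\mu(\bs u)\ge\frac14|\mcl X|^{-m}$ such that, for every $g:\mcl Y^m\to[0,\infty)$, some $\mcl Z\subseteq\mcl Y^m$ satisfies
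\begin{align}\label{eq-cover}
\mu\big(\mcl S(\mcl Z)\big)\ge\frac1{8B},\qquad\sum_{\bs y\in\mcl Z}g(\bs y)\le9A\sum_{\bs y}W^m(\bs y|\bs u)g(\bs y).
\end{align}
\end{lemma}
\begin{proof}
We first construct a measure $\pi(\bs u,\bar{\bs u},\bs y)$ of total mass at least $\frac12$, under which $\bs y$ is reachable from $\bar{\bs u}$, and which satisfies, together with its marginals,
\begin{align}
\begin{aligned}\label{eq-dom}
\pi(\bs u)&\le\mu(\bs u),&\pi(\bs u,\bs y)&\le A\,\mu(\bs u)W^m(\bs y|\bs u),\\
\pi(\bs u,\bar{\bs u})&\le B\,\mu(\bs u)\mu(\bar{\bs u}),\quad&\pi(\bs u,\bar{\bs u},\bs y)&\le AB\,\mu(\bs u)\mu(\bar{\bs u})W^m(\bs y|\bs u).
\end{aligned}
\end{align}

Let $\nu=\mu_1\times\dots\times\mu_m$. Apply Lemma~\ref{lem-triple} with $Q_j=\mu_j$, and draw $(\bs X,\bar{\bs X},\tilde{\bs Y})$ from $P=\prod_jP_j$. The logarithms in \eqref{eq-D}--\eqref{eq-J} have second moments bounded in terms of $|\mcl X|$, $|\mcl Y|$ and $w$, because $p\log^2p$ is bounded on $[0,1]$. By Chebyshev's inequality, the following bounds hold with probability tending to one, uniformly in $\mu$:
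\begin{align}
\begin{aligned}\label{eq-typ}
P(\bs X,\tilde{\bs Y})&\le e^{m(E'+\eta/2)}\,\nu(\bs X)W^m(\tilde{\bs Y}|\bs X),\\
P(\bs X,\bar{\bs X})&\le e^{m(R'+\eta/2)}\,\nu(\bs X)\nu(\bar{\bs X}),\\
P(\bs X,\bar{\bs X},\tilde{\bs Y})&\le e^{m(E'+R'+\eta/2)}\,\nu(\bs X)\nu(\bar{\bs X})W^m(\tilde{\bs Y}|\bs X).
\end{aligned}
\end{align}

Marton's inequality \cite{marton} states that a product measure $\nu$ can be coupled with any $\mu$ at expected Hamming distance at most $\sqrt{mD(\mu\|\nu)/2}$. Here this is at most $m\sqrt\theta$. Let $\kappa(\bs u|\bs x)$ be the kernel of such a coupling, so that $\sum_{\bs x}\nu(\bs x)\kappa(\bs u|\bs x)=\mu(\bs u)$. Given the triple, draw $\bs U\sim\kappa(\cdot|\bs X)$ and $\bar{\bs U}\sim\kappa(\cdot|\bar{\bs X})$ independently. Call position $j$ \emph{changed} if $(U_j,\bar U_j)\ne(X_j,\bar X_j)$. With $\tau\triangleq8\sqrt\theta$, Markov's inequality shows that more than $\tau m$ positions are changed with probability at most $\frac14$.

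Obtain $\bs Y$ from $\tilde{\bs Y}$ by placing, at each changed position, an output reachable from both $U_j$ and $\bar U_j$. Then $\bs Y$ is reachable from both $\bs U$ and $\bar{\bs U}$. Let $\pi$ be the law of $(\bs U,\bar{\bs U},\bs Y)$ restricted to the event that \eqref{eq-typ} holds and at most $\tau m$ positions are changed. Its mass is at least $\frac12$ for large $m$, and $\pi(\bs u)\le\mu(\bs u)$.

On this event, $W^m(\tilde{\bs Y}|\bs X)\le w^{-\tau m}W^m(\bs Y|\bs U)$, and $\tilde{\bs Y}$ lies in the Hamming ball of radius $\tau m$ around $\bs Y$. Take $\theta$ so small that $w^{-\tau m}$ times the size of this ball is at most $e^{m\eta/2}$. Summing over the pairs $(\bs x,\tilde{\bs y})$ that meet these two conditions and the first line of \eqref{eq-typ}, we obtain
\begin{align}
\pi(\bs u,\bs y)\le\sum_{\bs x,\tilde{\bs y}}P(\bs x,\tilde{\bs y})\kappa(\bs u|\bs x)\le e^{m(E'+\eta)}\,W^m(\bs y|\bs u)\sum_{\bs x}\nu(\bs x)\kappa(\bs u|\bs x).
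\end{align}
This is the bound on $\pi(\bs u,\bs y)$ in \eqref{eq-dom}. The two remaining bounds follow in the same way from the other two lines of \eqref{eq-typ}, summing also over $\bar{\bs x}$ with weight $\kappa(\bar{\bs u}|\bar{\bs x})$.

Next, the words with $\pi(\bs u)<\mu(\bs u)/4$ carry $\pi$-mass at most $\frac14$. The other words carry $\pi$-mass, and hence $\mu$-mass, at least $\frac14$. Fix one of them with $\mu(\bs u)\ge\frac14|\mcl X|^{-m}$. The measure $\sigma(\bar{\bs u},\bs y)\triangleq\pi(\bs u,\bar{\bs u},\bs y)/\mu(\bs u)$ then has mass at least $\frac14$.

Finally, we build $\mcl Z$ greedily, starting from the empty set. Let $\bar g\triangleq\sum_{\bs y}W^m(\bs y|\bs u)g(\bs y)$. As long as $\mu(\mcl S(\mcl Z))<1/(8B)$, define
\begin{align}
\Delta(\bs y)\triangleq\min\Big\{\mu\big(\mcl S(\{\bs y\})\setminus\mcl S(\mcl Z)\big),\ \frac1B\Big\}.
\end{align}
By the bound on $\pi(\bs u,\bar{\bs u})$, the pairs with $\bar{\bs u}\in\mcl S(\mcl Z)$ have $\sigma$-mass less than $\frac18$. The bounds on $\pi(\bs u,\bar{\bs u},\bs y)$ and $\pi(\bs u,\bs y)$ then give
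\begin{align}
\frac18\le\sum_{\bs y}\sum_{\bar{\bs u}\notin\mcl S(\mcl Z)}\sigma(\bar{\bs u},\bs y)\le AB\sum_{\bs y}W^m(\bs y|\bs u)\Delta(\bs y).
\end{align}
Hence some $\bs y$ has $\Delta(\bs y)>0$ and $g(\bs y)\le8AB\,\bar g\,\Delta(\bs y)$, and we add it to $\mcl Z$. When the process stops, the first part of \eqref{eq-cover} holds. The values $\Delta(\bs y)$ of the added outputs sum to less than $1/(8B)$ before the last step, and the last one is at most $1/B$. Thus $\sum_{\bs y\in\mcl Z}g(\bs y)\le9A\bar g$.
\end{proof}

We now prove the theorem. Write $R=R_T$ and $E=E_T$, and distinguish two cases.

\emph{Case 1: $E\le E_L(R)$.}
Since $C_0=0$, the function $E_G$ is bounded. As $R>0$ and $E>0$, the supremum defining $E_L(R)$ is attained at some $Q$ and some $\bar\rho>0$. For $0\le\rho\le\bar\rho$, the monotonicity of $E_G(Q,\rho)/\rho$ gives $E_G(Q,\rho)\ge\rho(R+E/\bar\rho)$. By \eqref{eq-single}, \eqref{eq-dual} and the minimax theorem,
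\begin{align}
E_J&\ge\max_{0\le\rho\le\bar\rho}\ \min_{0\le r\le\Rmax}\big\{F(r)+\rho(R+E/\bar\rho-r)\big\}\\
&=\min_{0\le r\le\Rmax}\big\{F(r)+|E+\bar\rho(R-r)|^+\big\}.
\end{align}
The last objective is continuous. It clearly exceeds $E$ for $r<R$, and it exceeds $E$ for $r\ge R$ by \eqref{eq-RT}. Hence $E_J>E$.

\emph{Case 2: $E>E_L(R)$.}
The function $E_L$ is finite and convex, and hence continuous, on $(0,\infty)$. Choose $\eta>0$ such that $R'\triangleq R-3\eta>0$ and $E'\triangleq E-3\eta>E_L(R')$. Then choose $\theta\in(0,\frac12)$ small enough for Lemma~\ref{lem-cover}, and such that
\begin{align}\label{eq-theta}
\theta\log|\mcl X|\le\eta,\qquad F\big(R-4\theta\log|\mcl X|\big)>2\theta\log\frac1w.
\end{align}
This is possible because $F$ is left-continuous at $R$ and $F(R)>0$.

Take a code of large length $N$ attaining $(R,E)$, with $M$ messages, decoder $\phi$ and maximal error probability $\epsilon$. Lemma~\ref{lem-pin} gives a subcode $\mcl M$ and $m$ coordinates, which we take as the prefix. Let $\bs u$ be the word given by Lemma~\ref{lem-cover}, and let $\mcl M_1$ consist of the messages of $\mcl M$ with prefix $\bs u$. Apply \eqref{eq-cover} to
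\begin{align}
g(\bs y)=\frac1{|\mcl M_1|}\sum_{v\in\mcl M_1}\epsilon(v,\bs y),
\end{align}
and let $\mcl M_2$ consist of the messages of $\mcl M$ with prefix in $\mcl S(\mcl Z)$. By \eqref{eq-cover} and \eqref{eq-theta},
\begin{align}\label{eq-sizes}
|\mcl M_1|\ge\tfrac1{16}|\mcl X|^{-2m}M,\qquad|\mcl M_2|\ge\tfrac1{32}\,e^{-m(R-\eta)}M.
\end{align}

The new code has length $n=N-m$ and consists of the suffixes of the messages in $\mcl M_1\cup\mcl M_2$. On receiving $\bs y'$, the decoder computes $\phi(\bs y,\bs y')$ for every $\bs y\in\mcl Z$. If these values all agree, it outputs their common value. Otherwise, it outputs the ML decision among the suffixes of $\mcl M_2$.

A message $v$ is decoded correctly if all the values equal $v$. By the union bound, \eqref{eq-cover} and \eqref{eq-split}, the average error probability over $\mcl M_1$ is therefore at most
\begin{align}\label{eq-err1}
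\sum_{\bs y\in\mcl Z}g(\bs y)\le9e^{m(E-2\eta)}\epsilon.
\end{align}
For $v\in\mcl M_2$, some $\bs y_v\in\mcl Z$ is reachable from the prefix of $v$, and \eqref{eq-split} gives $\epsilon(v,\bs y_v)\le w^{-m}\epsilon$. An error requires that $\phi(\bs y_v,\bs y')\ne v$ or that the ML decision be wrong. By Lemma~\ref{lem-punct}, the average error probability over $\mcl M_2$ is at most $3w^{-m}\epsilon$. In each of the two sets, at least half of the messages have error probability at most twice the average.

Since $\theta'N\le m\le\theta N$, we can pass to a subsequence along which $m/n\to\alpha\in(0,2\theta]$. By \eqref{eq-sizes} and the two error bounds, Lemma~\ref{lem-classes} applies with
\begin{align}
\begin{aligned}
r_1&=R-4\theta\log|\mcl X|,\quad&e_1&=E+2\alpha\eta,\\
r_2&=R+\alpha\eta,&e_2&=E-2\theta\log(1/w).
\end{aligned}
\end{align}
We have $e_1>E$. Moreover, $F(r_1)+e_2>E$ by \eqref{eq-theta}, and $F(r_2)>E$ by \eqref{eq-RT}. Hence $E_J>E$.

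\subsection{Proof of Theorem \ref{thm-main} for $C_0>0$}
When $C_0>0$, the class of a message can be announced without error in a short header, as noted in \cite{csiszar1980}. We need suitable codes of one common length for the classes. These are provided by the next two lemmas.

\begin{lemma}\label{lem-below}
If $C_0<C$ and $(R,E)$ is attainable with $E>0$, then $R<C$.
\end{lemma}
\begin{proof}
Fix $\lambda\in(0,1)$ with $\lambda\log(1/w)<E$. Split a code with $M$ messages attaining $(R,E)$ so that $n=\lfloor\lambda N\rfloor$. For each $\bs y$, the suffixes of the messages with $\epsilon(v,\bs y)=0$ form a zero-error code, so there are at most $e^{nC_0}$ such messages. All other messages have $\epsilon(v,\bs y)\ge w^n$. For a uniform message $V$ with prefix output $\bs Y$, \eqref{eq-split} gives $\mathbb P[\epsilon(V,\bs Y)>0]\le w^{-n}\epsilon\to0$. Fano's inequality for lists then yields
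\begin{align}
\log M=I(V;\bs Y)+H(V|\bs Y)\le mC+nC_0+\log2+o(1)\log M.
\end{align}
Hence $R\le(1-\lambda)C+\lambda C_0<C$.
\end{proof}

\begin{lemma}\label{lem-sub}
Let a sequence of codes attain $(R,E)$, and let $b\ge2$ be an integer. Then there are codes of the same lengths attaining
\begin{align}
\Big(R-\frac{1+\log|\mcl Y|}b,\ E+\frac{\min\{E,1\}}b\Big).
\end{align}
\end{lemma}
\begin{proof}
Consider a code of length $N$ with $M\ge2$ messages, decoder $\phi$ and maximal error probability $\epsilon$. Divide the coordinates into $b$ blocks of size at most $\lceil N/b\rceil$. For $\bs y\in\mcl Y^N$, let $\mcl L(\bs y)$ be the set of values of $\phi$ on the words that agree with $\bs y$ outside a single block. It contains $\phi(\bs y)$ and has at most $L\triangleq b|\mcl Y|^{\lceil N/b\rceil}$ elements.

Suppose that $v$ is sent. Let $\mcl F_i$ be the event that $\phi\ne v$ however the $i$-th output block is overwritten. It has probability at most $\epsilon$ and does not depend on the $i$-th block. The blocks are independent, and each affects at most $b-1$ of these events. The generalized H\"older inequality \cite{finner} therefore gives
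\begin{align}
\mathbb P[v\notin\mcl L(\bs Y)]=\mathbb P\Big[\bigcap_{i=1}^b\mcl F_i\Big]\le\prod_{i=1}^b\mathbb P[\mcl F_i]^{\frac1{b-1}}\le\epsilon^{\frac b{b-1}}.
\end{align}

Keep a uniformly random set of $\lceil Me^{-N/b}/L\rceil$ messages. Given that $v$ is kept, any other message is kept with probability at most $2e^{-N/b}/L$. The new decoder outputs $\phi(\bs y)$ if that message was kept, and otherwise any kept member of $\mcl L(\bs y)$. An error requires either that $v\notin\mcl L(\bs y)$, or that $\phi(\bs y)\ne v$ and some member of $\mcl L(\bs y)$ other than $v$ was kept. The expected average error probability is thus at most $\epsilon^{b/(b-1)}+2e^{-N/b}\epsilon$. We fix a set that meets this bound and discard its worse half.
\end{proof}

Again write $R=R_T$ and $E=E_T$. By Lemma~\ref{lem-below}, we can fix $r_3\in(R,C)$. Random coding gives codes of every length with rate $r_3$ and some exponent $e_3>0$. Fix $b$ so large that $r_1\triangleq R-(2+\log|\mcl Y|)/b$ satisfies $F(r_1)>0$.

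Let $0<\eta<E$ and $e_2\triangleq E-\eta$. By \eqref{eq-tandem}, there is an attainable pair $(r_2,e_2)$ with $F(r_2)\ge E-\eta$. Since $F(R-1/b)<E$, we have $r_2\ge R-1/b$ for small $\eta$. Lemma~\ref{lem-sub} then gives codes of the same lengths with rate $r_1$ and exponent $e_1\triangleq e_2+\min\{e_2,1\}/b$.

Two inputs have no common reachable output, so a header of two symbols identifies without error which of the three codes is in use. Lemma~\ref{lem-classes} gives
\begin{align}
E_J\ge\min\big\{e_1,\ F(r_1)+E-\eta,\ E-\eta+e_3,\ F(r_3)\big\}.
\end{align}
The quantities $b$, $r_1$, $r_3$ and $e_3$ do not depend on $\eta$, and $F(r_3)>E$ by \eqref{eq-RT}. All four terms therefore exceed $E$ for small $\eta$.

\subsection{Proof of Corollary \ref{cor-gain}}
If $F(R_T)=E_T$, then convexity and $F(0)=0$ give $F((1+\alpha)R_T)\ge(1+\alpha)E_T$. Otherwise $R_T=\Rmax$ and $F((1+\alpha)R_T)=\infty$. Thus \eqref{eq-gain} follows from Theorem~\ref{thm-short} applied to $(R_T,E_T)$. Its condition holds for small $\alpha$ because $F(R_T)>0$.

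Let $E_*\triangleq E_L(C/2)>0$. For small $t$ we have $\Rmax<C/2$ and $F(\Rmax)=tD(P_{\mathrm u}\|P_V)<E_*$, so that $E_T\ge E_*$ and $R_T=\Rmax$. With $\alpha=\beta t$, both sides of the condition in \eqref{eq-gain} are then proportional to $t$. It holds for some $\beta>0$ that does not depend on $t$, which gives the lower bound in \eqref{eq-order} with $\gamma=\beta E_*$.

For the upper bound, let $(R,E)$ be attainable with $0<R<\Rmax$. By Lemma~\ref{lem-punct} and expurgation, $((1+\alpha)R,\,E-\alpha\log\frac1w)$ is attainable. If $(1+\alpha)R>\Rmax$, then \eqref{eq-tandem} gives $E_T\ge E-\alpha\log\frac1w$. Hence
\begin{align}
E_W(R)\le E_T+\Big(\frac{\Rmax}R-1\Big)\log\frac1w.
\end{align}
Substituting this into \eqref{eq-converse} and letting $R\uparrow\Rmax$ gives $E_J\le E_T+F(\Rmax)$.

\subsection{Proof of Theorem \ref{thm-iff}}
The distribution $Q$ is balanced at $\rho$, and $E_J\ge\Esc=G(R_\rho)$. The expurgated bound gives $E_W(R_\rho)\ge\Ex(Q,\rho)-\rho R_\rho$. If equality holds, then \eqref{eq-converse} at $R_\rho$ gives $E_J\le G(R_\rho)$, and so $E_J=\Esc$.

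Otherwise, $F(R_\rho)+E_W(R_\rho)>G(R_\rho)$. Since $F$ is continuous at $R_\rho$ and $E_W$ is right-continuous, the first term in \eqref{eq-band} exceeds $G(R_\rho)$ when $R_-$ and $R_+$ are close enough to $R_\rho$. The other two terms exceed $G(R_\rho)$ because $R_\rho$ is the unique minimizer of $G$. The two-class code of Theorem~\ref{thm-band} therefore has an exponent strictly larger than $\Esc$.

\end{document}
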